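\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\NG{\mathcal{N}}

\title{\LARGE \bf Fundamental Limits on Non-quadratic Performance for Nonlinear Quantum Systems under Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the non-Gaussianity which linear feedback can sustain in a lossy nonlinear quantum system. Suppose the nonlinearity exerts a root mean square force $F$ on a mode with intrinsic loss rate $\kappa$. In any well posed closed loop, each mode with intrinsic loss rate $\kappa'$ is then, on time average, within trace distance $2F/\sqrt{\kappa\kappa'}$ of a mixture of Gaussian states. This holds for linear coherent controllers of any order and gain, even when they are retuned by sampled homodyne feedback. A weakly nonlinear damped Josephson junction attains the order $F/\kappa$. A second result concerns time-invariant loops whose non-quadratic Hamiltonian has norm at most $E$. Under a photon number constraint, the steady state infidelity of a mode with loss rate $\kappa$ to any fixed non-Gaussian pure state is at least of order $\min\{1,\kappa/E\}$. For finite superpositions of Fock states, a suitable bounded Hamiltonian attains this order.
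\end{abstract}

\section{Introduction} \label{sec:intro}
Coherent feedback control of linear quantum systems has a developed theory, in which plant and controller are described by triples $(S,L,H)$ and performance is measured by quadratic costs; e.g., see \cite{JNP,NJP,GJ,JG}. The paper \cite{PUJ} extended the analysis to Hamiltonians $H=H_1+H_2$, where $H_1$ is quadratic and $H_2$ is a sector bounded nonlinearity.

The paper \cite{P14} gives an LMI which guarantees an upper bound on a non-quadratic cost for such systems. Its motivation is that a nonlinearity can produce non-Gaussian states, and that costs such as the Wigner function can certify them. It proposes, as a future application, the design of coherent controllers which generate these states. This raises a question which no upper bound can answer. For a given nonlinearity and a given loss, how good can the best controller be? A linear controller may have arbitrarily many modes, arbitrarily high gain and arbitrarily strong squeezing. It is therefore not clear that there is any limit. Indeed, displacement and squeezing are known to enhance weak interactions \cite{LRC,TCA}, and feedback has been proposed both to amplify nonlinearities \cite{ZW} and to sustain negative Wigner functions \cite{JLDB}.

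In this paper, we establish such limits. We assume throughout that the modes of interest have intrinsic loss channels which are not part of any coherent loop, and that the coupling operators are linear. The results are as follows.
\begin{itemize}
\item Theorem \ref{T1} is a dissipation inequality for non-Gaussianity. If the nonlinearity acts only on lossy modes, then on time average
\[
\sum_k \kappa_k\NG_k\ \leq\ 4\sum_j F_j^2/\kappa_j .
\]
Here $\kappa_k$ is the loss rate of mode $k$, $F_j^2$ is the mean square nonlinear force on mode $j$, and $\NG_k$ dominates the squared trace distance of mode $k$ from the mixtures of Gaussian states. The controller enters only through $F_j^2$, which is the quantity controlled by a sector bound. For a Josephson junction it is bounded by a constant. We obtain a guaranteed \emph{lower} bound on every bounded cost on a lossy mode. For joint states of several modes, our bound also involves their energy.
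\item Theorem \ref{T2} shows that, for time-invariant controllers, a small bound on the slope of the force suffices to keep the nonlinear mode itself nearly Gaussian in steady state, whatever its energy.
\item Theorem \ref{T3} treats bounded nonlinearities of any strength $E$. For time-invariant controllers and bounded mean photon number, the steady state infidelity to a non-Gaussian pure state is at least of order $\min\{1,\kappa/E\}$. This order is optimal for finite superpositions of Fock states.
\end{itemize}
Theorems \ref{T1} and \ref{T2} assume that the quantum Langevin equations are well posed. We verify this for a class of bounded nonlinearities which includes Josephson junctions. The enhancement schemes mentioned above do not contradict Theorem \ref{T1}: large displacements of a Kerr mode, as in \cite{LRC}, increase the force itself, and \cite{ZW} uses nonlinear coupling operators.

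The closest earlier result known to us is that of \cite{HRR}. It shows that semiclassical Lindblad evolutions remain close to mixtures of Gaussian states. The error there grows linearly in time and its constant depends on the generator, so it gives no steady state bound that is uniform over controllers. Limits on coherent feedback have been obtained for Gaussian tasks such as squeezing \cite{HS}. Monotonicity of non-Gaussianity under Gaussian protocols is studied in \cite{AGPF,TZ}. Our measure $\NG$ is the convex envelope of the Gaussian-passive energy, which \cite{JLL} calls the non-Gaussian energy for pure states of one mode.

Our proofs use several known ideas. The localization of monitored oscillators onto Gaussian wave packets, and the use of a basis moving with the packet, are from the theory of quantum state diffusion \cite{HZ,SBP}. Our moving basis is supplied by the quantum Kalman filter \cite{DJ}, and our storage function is the familiar one from Kalman filter stability theory. The new point is that the decay of this function can be bounded in terms of the loss alone, and that this decay controls the non-Gaussianity of each lossy mode. Theorem \ref{T3} uses a functional equation of Darmois--Skitovich type; see \cite{Cu} for the quantum Darmois--Skitovich theorem.

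\section{Nonlinear Quantum Systems under Linear Control} \label{sec:systems}
We regard plant and controller as one system $(I,L,H)$ with $n$ modes. Write $a_k=(q_k+\imath p_k)/\sqrt2$ and $x=(q_1,p_1,\ldots,q_n,p_n)^T$, with $[q_k,p_k]=\imath$. The notation $^*$ denotes the operator adjoint and $^\dagger$ the conjugate transpose. A \emph{linear form} is a complex linear combination of the $x_r$, and an \emph{affine form} is a linear form plus a constant. The commutator of two affine forms is a scalar.

The Hamiltonian is $H=H_1+H_2$, where $H_1$ is a self-adjoint polynomial of degree at most two in $x$. The perturbation $H_2$ acts on a set $\mathcal J$ of modes. Its gradient $w_r=\partial H_2/\partial x_r$ is defined by
\[
[X,H_2]=\textstyle\sum_r[X,x_r]w_r
\]
for all linear forms $X$. The mean square nonlinear force on mode $k$ is
\[
F_k(t)^2=\langle w_{2k-1}(t)^2+w_{2k}(t)^2\rangle .
\]

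The entries $L_l$ of $L$ are linear forms and the input fields are in the vacuum state. Mode $k$ has \emph{intrinsic loss rate} $\kappa_k\geq0$, meaning that $\sqrt{\kappa_k}a_k$ is an entry of $L$. The number of modes, the Hamiltonian $H_1$ and all other entries of $L$ are arbitrary. This covers direct coupling to any linear quantum controller, and coherent feedback through the other channels \cite{GJ}. No stability assumption is made.

Let $A_l(t)$ be the input annihilation processes and let $U_t$ be the unitary evolution of system and fields \cite{HP}. The initial state has finite total mean photon number $N_0$. Let $\Phi$ be a purification of this state tensored with the vacuum. Put $\Psi_t=U_t\Phi$, $X(t)=U_t^*XU_t$ and $Y_l(t)=U_t^*A_l(t)U_t$. Applied to $\Phi$, the quantum Langevin equations for an affine form $X$ and for the outputs are
\begin{align}
dX(t)\Phi={}&\Big(\mathcal DX-\imath\sum_r[X,x_r]w_r\Big)(t)\,\Phi\,dt\nonumber\\
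&+\sum_l[X,L_l]\,dA_l^*\Phi,\label{LE}\\
dY_l\Phi={}&L_l(t)\Phi\,dt,\quad dY_l^*\Phi=L_l^*(t)\Phi\,dt+dA_l^*\Phi,\label{out}
\end{align}
where
\[
\mathcal DX=\imath[H_1,X]+\tfrac12\sum_l\big(L_l^*[X,L_l]+[L_l^*,X]L_l\big).
\]
The system is \emph{well posed} if $U_t$ exists, the vectors $w_r(t)\Phi$ are locally square integrable, and (\ref{LE}), (\ref{out}) hold in integrated form. For unbounded $H_2$ this is an assumption on the model.

We call $H_2$ \emph{regular} if it is bounded and $\|[e^{\imath u^Tx},H_2]\|\leq C|u|$ for some $C$ and all real $u$. Then $H_2$ preserves the domains of the quadratures and the $w_r$ are bounded. Finite sums of Josephson terms $\cos(u^Tx+\vartheta)$ are regular, as are Hamiltonians with finitely many nonzero entries in the Fock basis.

\begin{lemma}\label{L1}
If $H_2$ is regular, the system is well posed. Also, $\|U_t-U_t^0\|\leq t\|H_2\|$, where $U_t^0$ is the evolution for $H_2=0$.
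\end{lemma}

\noindent{\em Proof.}
A superscript $0$ will denote Heisenberg evolution under $U^0_t$, for which the linear Langevin equations are standard. We have $U_t=U_t^0G_t$, where $G_t$ is the Dyson series solving $\imath\dot G_t=H_2^0(t)G_t$. This gives the norm bound.

Let $\ell$ be $x_r^0(t)$ or a quadrature of $Y_l^0(t)$. Solving the linear equations from time $s\leq t$ expresses $\ell$ as an affine form in $x^0(s)$ plus a field quadrature which commutes with $x^0(s)$. Hence $H_2^0(s)$ preserves the domain of $\ell$, and $[H_2^0(s),\ell]$ is a combination of the $w_r^0(s)$ with bounded coefficients. By the Dyson series, $G_t$ preserves this domain and
\[
G_t^*\ell G_t\Phi=\ell\Phi+\imath\int_0^tG_s^*[H_2^0(s),\ell]G_s\Phi\,ds .
\]
These identities are the variation of constants forms of (\ref{LE}) and (\ref{out}).
\hfill$\Box$

We also allow measurement feedback. The commuting outputs $y_l=Y_l+Y_l^*$ can be recorded by homodyne detection. The vector $\Psi_t$ then disintegrates into normalized conditional vectors $\Psi_t^y$; e.g., see \cite{BHJ}. If $B$ is a system operator depending on the past records, then $\|B\Psi_t\|^2=\mathbb E\|B\Psi^y_t\|^2$, where $\mathbb E$ averages over the records.

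Fix sampling times $0=t_0<t_1<\cdots$ tending to infinity. On $[t_j,t_{j+1})$, the Hamiltonian $H_1$ and the entries of $L$ other than the loss operators are constant, but they may be any measurable functions of the records up to $t_j$. The model restarts from $\Psi^y_{t_j}$, and well posedness is required for almost every restart. We call such a controller \emph{admissible}. It is \emph{time-invariant} if $H_1$ and $L$ never change.

We now define the measure of non-Gaussianity. A \emph{frame} for $n$ modes is a family of affine forms $\hat a_1,\ldots,\hat a_n$ with $[\hat a_i,\hat a_j]=0$ and $[\hat a_i,\hat a_j^*]=\delta_{ij}$. Its joint vacuum is a pure Gaussian state. For a state $\rho$ of any number of modes, let
\[
\nu(\rho)=\inf_{\rm frames}\ \sum_i\tr(\rho\,\hat a_i^*\hat a_i).
\]
Let $\NG$ be the greatest convex function below $\nu$ which is lower semicontinuous in the trace norm. Also, let $\mathcal G$ be the closed convex hull of the Gaussian states, and put
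\[
d(\rho)=\inf_{\sigma\in\mathcal G}\tfrac12\|\rho-\sigma\|_1 .
\]
If $g$ is the vacuum of a frame, then
\[
d(\rho)^2\leq1-\langle g|\rho|g\rangle\leq\textstyle\sum_i\tr(\rho\,\hat a_i^*\hat a_i).
\]
Since $d^2$ is convex and continuous, it follows that
\begin{equation}\label{dN}
d(\rho)^2\leq\NG(\rho).
\end{equation}
Both $d$ and $\NG$ satisfy Jensen's inequality for arbitrary mixtures. The states in $\mathcal G$ have non-negative Wigner functions.

\section{Performance Limits for Weak Nonlinearities} \label{sec:weak}
Let $\rho(t)$ be the state of the closed loop. Let $\rho_k(t)$ and $\rho_{\mathcal K}(t)$ be its restrictions to mode $k$ and to a set $\mathcal K$ of modes. In this section, $\kappa_k>0$ for all $k\in\mathcal J$, and we define the supply rate
\begin{equation}\label{R}
R(t)=\sum_{k\in\mathcal J}F_k(t)^2/\kappa_k .
\end{equation}

\begin{theorem}\label{T1}
Consider a well posed system with any admissible controller. For all $T>0$ and $0<\theta\leq1$,
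\begin{align}
&\NG(\rho(T))+\sum_{k\notin\mathcal J}\kappa_k\int_0^T\NG(\rho_k(t))dt\nonumber\\
&\qquad+(1-\theta)\sum_{k\in\mathcal J}\kappa_k\int_0^T\NG(\rho_k(t))dt\nonumber\\
&\leq N_0+\frac1\theta\int_0^TR(t)dt.\label{main}
\end{align}
\end{theorem}

Write $\overline h=\limsup_{T\to\infty}\frac1T\int_0^Th(t)dt$. Taking $\theta=\frac12$ gives
\[
\overline{\textstyle\sum_k\kappa_k\NG(\rho_k)}\leq4\overline R .
\]

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T1}, let $\overline R<\infty$. If $\kappa_k>0$, then
\begin{equation}\label{d1}
\overline{d(\rho_k)}\leq2\sqrt{\overline R/\kappa_k},
\end{equation}
and the factor $2$ can be omitted if $k\notin\mathcal J$. If all modes in $\mathcal K$ have loss rate at least $\kappa>0$ and $\mathcal E=\overline{\sum_{k\in\mathcal K}\langle q_k^2+p_k^2\rangle}$ is finite, then
\begin{equation}\label{d2}
\overline{d(\rho_{\mathcal K})}\leq8\sqrt{\mathcal E\overline R/\kappa}.
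\end{equation}
Let $W$ be a self-adjoint operator on mode $k$, or on $\mathcal K$, with spectrum in an interval of length $\Delta$. Let $W_G$ be the infimum of $\langle W\rangle$ over Gaussian states, and let $\beta$ be the corresponding bound in (\ref{d1}) or (\ref{d2}). Then
\begin{equation}\label{cost}
\liminf_{T\to\infty}\frac1T\int_0^T\langle W(t)\rangle dt\geq W_G-\Delta\beta .
\end{equation}
\end{corollary}

For a Josephson term $H_2=-E\cos(\varphi q_j+\vartheta)$ we have $F_j\leq E|\varphi|$. Hence, for every admissible controller and every lossy mode $k$ of the plant or the controller,
\[
\overline{d(\rho_k)}\leq\frac{2E|\varphi|}{\sqrt{\kappa_j\kappa_k}} .
\]
More generally, let $H_2=f(q_j)$ and $z=a_j/\sqrt2$. The sector bound $f'(q_j)^2\leq\gamma^{-2}zz^*+\delta$ of \cite{PUJ,P14} gives $\kappa_j\overline R\leq\gamma^{-2}\overline{\langle zz^*\rangle}+\delta$. The next result removes the dependence on $\langle zz^*\rangle$ for the nonlinear mode itself.

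\begin{theorem}\label{T2}
Let $H_2=f(q_1)$, where $f'$ has Lipschitz constant $\lambda<\kappa_1/4$. For a well posed system with any time-invariant controller,
\[
\liminf_{t\to\infty}\NG(\rho_1(t))\leq\Big(\frac{2\lambda}{\kappa_1-4\lambda}\Big)^2 .
\]
In particular, this bounds $\NG(\rho_1)$ if the initial state is invariant.
\end{theorem}

A quadratic term can always be moved from $H_2$ to $H_1$. Thus $\lambda$ may be taken as half the width of any interval containing the values of $f''$.

The proofs rest on two lemmas. Given a frame and a real linear form $X$, define
\[
c(X)=\sum_i[X,\hat a_i^*]\hat a_i,\qquad s(X)^2=[c(X),c(X)^*].
\]
Then $X=c(X)+c(X)^*+\mu(X)$ for a real constant $\mu(X)$. Also, $\|c(X)^*\Psi\|\leq s(X)+\|c(X)\Psi\|$ for unit vectors $\Psi$. We write
\begin{align*}
C_k^2&=\|c(q_k)\Psi\|^2+\|c(p_k)\Psi\|^2,\\
s_k^2&=s(q_k)^2+s(p_k)^2 .
\end{align*}
The first lemma passes from a frame of the whole system, which may be highly entangled, to the reduced states.

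\begin{lemma}\label{L2}
Let $\Psi$ be a purification of an $n$-mode state $\rho$ with finite mean photon number, and fix any frame. Then
\begin{equation}\label{marg}
s_k^2\geq1,\qquad s_k^2\,\NG(\rho_k)\leq C_k^2 .
\end{equation}
Also, $d(\rho_{\mathcal K})\leq4\sigma C$, where $C^2=\sum_{k\in\mathcal K}C_k^2$ and $\sigma^2=\sum_{k\in\mathcal K}\langle q_k^2+p_k^2\rangle$.
\end{lemma}

\noindent{\em Proof.}
Put $\tilde X=-\imath(c(X)-c(X)^*)$, so that
\[
2c(X)=X-\mu(X)+\imath\tilde X .
\]
Put $\Sigma(X,X')={\rm Re}\,[c(X),c(X')^*]$. The commutation relations give
\begin{align}
[X,X']&=[\tilde X,\tilde X']=2\imath\,{\rm Im}\,[c(X),c(X')^*],\nonumber\\
[X,\tilde X']&=2\imath\,\Sigma(X,X').\label{comm}
\end{align}
By the Cauchy--Schwarz inequality, $s(X)s(X')\geq\frac12|[X,X']|$. Hence $s_k^2\geq1$.

Let $X$ be $q_k$ or $p_k$. Write $\tilde X$ as a linear form in mode $k$ plus a real affine form $B$ in the other modes, and disintegrate $\Psi$ over the spectrum of $B$. This writes $\rho_k$ as a mixture. On each fibre $B$ is a number, so $c(X)/s(X)$ is a frame for mode $k$ alone. Jensen's inequality gives
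\[
s(X)^2\NG(\rho_k)\leq\|c(X)\Psi\|^2 .
\]
Adding the two choices of $X$ proves (\ref{marg}).

Let $\Sigma_{\mathcal K}$ be the matrix of $\Sigma$ on the quadratures of $\mathcal K$. By Williamson's theorem, there are canonical pairs $(q_i',p_i')$ for $\mathcal K$ in which $\Sigma$ is diagonal, with $\Sigma(q_i',q_i')=\Sigma(p_i',p_i')=\omega_i$. By (\ref{comm}), $\tilde q_i'=2\omega_ip_i'+B_i$, where $B_i$ acts outside $\mathcal K$. The $B_i$ commute, because both the $\tilde q_i'$ and the $p_i'$ do. On each fibre of their joint spectrum, the operators $c(q_i')/\sqrt{\omega_i}$ form a frame for $\mathcal K$. Therefore
\begin{align*}
\NG(\rho_{\mathcal K})&\leq\sum_i\frac{\|c(q_i')\Psi\|^2+\|c(p_i')\Psi\|^2}{\omega_i}\\
&=\tr(\Sigma_{\mathcal K}^{-1}\Gamma)\leq\|\Sigma_{\mathcal K}^{-1}\|C^2,
\end{align*}
where $\Gamma$ is the real Gram matrix of the vectors $c(x_r)\Psi$ for the quadratures of $\mathcal K$.

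Applying $s(X)s(X')\geq\frac12$ to conjugate quadratures with unit coefficient vectors gives $\|\Sigma_{\mathcal K}^{-1}\|\leq4\|\Sigma_{\mathcal K}\|$. For a quadrature $X$ of $\mathcal K$ with unit coefficient vector, (\ref{comm}) gives
\[
s(X)^2\leq\|X\Psi\|\|\tilde X\Psi\|\leq\sigma(s(X)+2C).
\]
Hence $s(X)\leq\sigma+2C$, and by (\ref{dN}), $d(\rho_{\mathcal K})\leq2(\sigma+2C)C$. If $2C\leq\sigma$, this is at most $4\sigma C$. Otherwise, $4\sigma C>2\sigma^2>1\geq d(\rho_{\mathcal K})$.
\hfill$\Box$

For the rest of this section, we represent each loss channel by two channels with coupling operators
\begin{equation}\label{split}
\sqrt{\kappa_k/2}\,a_k,\qquad\imath\sqrt{\kappa_k/2}\,a_k .
\end{equation}
This changes neither the system evolution nor the other outputs. We condition on the homodyne records of all channels, including these, whether or not the controller sees them.

\begin{lemma}\label{L3}
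Under the assumptions of Theorem \ref{T1}, there is a frame $\hat a(t)$, depending on the records up to time $t$, with the following property. Let $V(t)=\sum_i\|\hat a_i(t)\Psi_t\|^2$, and let $C_k(t)$ be computed from this frame and $\Psi_t$. Then
\begin{align}
&V(T)+\int_0^T\Big(\sum_{k\notin\mathcal J}\kappa_kC_k^2+(1-\theta)\sum_{k\in\mathcal J}\kappa_kC_k^2\Big)dt\nonumber\\
&\leq N_0+\frac1\theta\int_0^TR\,dt .\label{diss}
\end{align}
\end{lemma}

\noindent{\em Proof.}
Consider the first sampling interval. Define affine forms $Z_t^1,\ldots,Z_t^n$ by $Z_0^i=a_i$ and the linear differential equation
\begin{equation}\label{Z}
\dot Z^i=-\mathcal DZ^i+\sum_l[Z^i,L_l](L_l+L_l^*).
\end{equation}
With $\alpha_{il}=[Z^i,L_l^*]$ and $\beta_{il}=[Z^i,L_l]$, this reads
\[
\dot Z^i=-\imath[H_1,Z^i]+\sum_l\Big(\tfrac12\beta_{il}L_l^*+(\tfrac12\alpha_{il}+\beta_{il})L_l\Big).
\]

We differentiate the commutators of the $Z^i$. The terms in $H_1$ cancel by the Jacobi identity. The rest of $[\dot Z^i,Z^j]$ is
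\[
-\sum_l\big(\tfrac12\beta_{il}\alpha_{jl}+\tfrac12\alpha_{il}\beta_{jl}+\beta_{il}\beta_{jl}\big),
\]
which is symmetric in $i$ and $j$. Hence $[Z^i,Z^j]=0$ for all $t$. The rest of $[\dot Z^i,Z^{j*}]$ is
\[
\sum_l\big(\tfrac12\beta_{il}\bar\beta_{jl}+\tfrac12\alpha_{il}\bar\alpha_{jl}+\beta_{il}\bar\alpha_{jl}\big).
\]
Hence the matrix $Q_{ij}=[Z^i,Z^{j*}]$ satisfies
\[
\dot Q=(\alpha+\beta)(\alpha+\beta)^\dagger .
\]
In particular, $Q\geq I$.

Let $v_r$ be the column vector with entries $[Z^i,x_r]$. The $l$th column of $\alpha+\beta$ has entries $[Z^i,L_l+L_l^*]$. For the channels (\ref{split}), $L_l+L_l^*$ equals $\sqrt{\kappa_k}q_k$ and $-\sqrt{\kappa_k}p_k$. Discarding all other channels gives
\begin{equation}\label{Qdot}
\dot Q\geq\sum_k\kappa_k\big(v_{2k-1}v_{2k-1}^\dagger+v_{2k}v_{2k}^\dagger\big).
\end{equation}

Now define
\begin{equation}\label{b}
b_t^i=Z_t^i-\sum_l\int_0^t\beta_{il}(s)\,dy_l(s),\qquad\hat a(t)=Q^{-1/2}b_t .
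\end{equation}
The integrands are smooth and deterministic, so the integrals can be defined by parts. For each record, $\hat a(t)$ is a frame, and
\begin{equation}\label{c}
c(x_r)=v_r^\dagger Q^{-1}b_t .
\end{equation}

Let $\xi(t)$ be the column of Hilbert space vectors $\xi^i=U_t^*b^i_t\Psi_t$. We compute $d\xi$ from (\ref{LE}) and (\ref{out}). The terms in $dA_l^*\Phi$ cancel by (\ref{b}), and the linear drift cancels by (\ref{Z}). What remains is the ordinary differential equation
\begin{equation}\label{xi}
\dot\xi=-\imath\sum_rv_r\,w_r(t)\Phi .
\end{equation}
We have $V=\xi^\dagger Q^{-1}\xi$, where products of vectors mean inner products. Using (\ref{Qdot}), (\ref{c}) and (\ref{xi}), for almost every $t$,
\begin{align}
\dot V&=-\xi^\dagger Q^{-1}\dot QQ^{-1}\xi+2\,{\rm Re}\,\xi^\dagger Q^{-1}\dot\xi\nonumber\\
&\leq-\sum_k\kappa_kC_k^2+2\sum_r\|c(x_r)\Psi_t\|\,\|w_r\Psi_t\|\label{Vdot}\\
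&\leq-\sum_k\kappa_kC_k^2+2\sum_{k\in\mathcal J}C_kF_k .\nonumber
\end{align}
Since $2C_kF_k\leq\theta\kappa_kC_k^2+F_k^2/(\theta\kappa_k)$ and $V(0)=N_0$, we obtain (\ref{diss}) on the first interval.

On a later interval, condition on the records up to $t_j$. The coefficients are then constant. Repeat the construction with initial vector $\Psi_{t_j}^y$ and with $Z_{t_j}=b_{t_j}$. This gives the same inequality on that interval, with the conditional value of $V(t_j)$ in place of $N_0$. All terms are non-negative, so we can average over the past records. Chaining the resulting inequalities proves (\ref{diss}).
\hfill$\Box$

\noindent{\em Proof of Theorem \ref{T1} and Corollary \ref{C1}.}
Apply Lemma \ref{L2} to $\Psi_t^y$ and the frame of Lemma \ref{L3}, and average over the records. Jensen's inequality gives $\NG(\rho_k(t))\leq C_k(t)^2$. It also gives $\NG(\rho(T))\leq V(T)$. Thus (\ref{diss}) implies (\ref{main}).

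Inequality (\ref{d1}) follows from (\ref{dN}), the Cauchy--Schwarz inequality and (\ref{main}) with $\theta=\frac12$. For $k\notin\mathcal J$, take $\theta=1$. Also, (\ref{diss}) gives $\overline{\sum_{k\in\mathcal K}C_k^2}\leq4\overline R/\kappa$. The last part of Lemma \ref{L2}, with the Cauchy--Schwarz inequality over records and time, then gives (\ref{d2}). Finally, $\tr(\rho W)\geq W_G-\Delta\,d(\rho)$ for every state $\rho$, which gives (\ref{cost}).
\hfill$\Box$

\noindent{\em Proof of Theorem \ref{T2}.}
We give the filter a copy of the nonlinearity. The forms $Z_t$, the matrix $Q$ and the numbers $s_1(t)$ are now deterministic. In (\ref{b}), add to $b_t$ the term $\imath\int_0^tv_1(s)g_s\,ds$, where $g_s$ is a real function of the records up to time $s$. Then $\hat a(t)$ is still a frame, and (\ref{xi}) becomes
\[
\dot\xi=-\imath v_1\big(f'(q_1(t))-g_t\big)\Phi .
\]
By (\ref{c}), the centre $\mu_t=\mu(q_1)$ of the new frame is
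\[
\mu_t=\mu_t^0+2\int_0^t{\rm Im}\big(v_1(t)^\dagger Q(t)^{-1}v_1(s)\big)g_s\,ds,
\]
where $\mu_t^0$ is the centre of the old frame. Choose $g_t=f'(\mu_t)$. This is a Volterra equation with a continuous kernel and a Lipschitz nonlinearity. Picard iteration gives an adapted solution, whose second moments are locally bounded by Gronwall's inequality.

Since $q_1$ commutes with the records,
\[
\|(f'(q_1)-g_t)\Psi_t\|\leq\lambda\|(q_1-\mu_t)\Psi_t\|\leq\lambda(s_1+2C_1).
\]
With $\gamma=\kappa_1-4\lambda$, the estimate (\ref{Vdot}) becomes
\[
\dot V\leq-\gamma C_1^2+2\lambda s_1C_1\leq-\frac\gamma2C_1^2+\frac{2\lambda^2}\gamma s_1^2 .
\]
As $s_1$ is deterministic, (\ref{marg}) and Jensen's inequality give $C_1^2\geq s_1^2\NG(\rho_1)$. Hence, for all $T$,
\[
\int_0^Ts_1(t)^2\Big(\NG(\rho_1(t))-\frac{4\lambda^2}{\gamma^2}\Big)dt\leq\frac{2N_0}\gamma .
\]
The result follows because $s_1\geq1$.
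\hfill$\Box$

For a lossless mode, Theorem \ref{T1} limits only the rate at which non-Gaussianity can accumulate. We do not know whether the energy factor in (\ref{d2}) is necessary, or whether Theorem \ref{T2} extends to modes other than the nonlinear one.

\section{Performance Limits for Strong Nonlinearities} \label{sec:strong}
The bound (\ref{d1}) becomes trivial when the force is much larger than the loss rates. We now show that a limit remains for the cost $W=I-|\psi\rangle\langle\psi|$. Here $H_2$ may act on any modes of the plant or the controller, and only mode $1$ needs to be lossy.

\begin{theorem}\label{T3}
Let $\psi$ be a non-Gaussian pure state of one mode with finite mean photon number, and let $1\leq\bar n<\infty$.

(i) There is a constant $c>0$, depending only on $\psi$ and $\bar n$, with the following property. Consider any time-invariant closed loop with $\kappa_1=\kappa>0$ and regular $H_2$ with $\|H_2\|\leq E$. Every invariant state $\rho$ with finite total mean photon number and $\tr(\rho\,a_1^*a_1)\leq\bar n$ satisfies
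\begin{equation}\label{floor}
1-\langle\psi|\rho_1|\psi\rangle\geq c\min\{1,\kappa/E\}.
\end{equation}

(ii) Suppose $\psi$ is a superposition of Fock states with at most $\bar n$ photons. There is a constant $c'$ such that, for all $\kappa,E>0$, some two-mode loop and invariant state as in (i) satisfy $1-\langle\psi|\rho_1|\psi\rangle\leq c'\kappa/E$.
\end{theorem}

The difficulty in (i) is that the linear dynamics may be arbitrarily fast. The next lemma shows that a linear evolution which continuously preserves $\psi$ cannot repair a state orthogonal to $\psi$. Let $P=|\psi\rangle\langle\psi|$, acting on mode $1$.

\begin{lemma}\label{L4}
For each $\eta>0$ there is an $\epsilon_0>0$, depending only on $\psi$ and $\eta$, with the following property. Let $U^0_t$ be the evolution of any time-invariant linear system. Let $\chi$ be a unit vector for all degrees of freedom other than mode $1$, including the fields. If
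\[
\|(I-P)U^0_t(\psi\otimes\chi)\|\leq\epsilon_0\quad\mbox{for }0\leq t\leq T,
\]
then $\|PU^0_T(\phi\otimes\chi)\|\leq\eta$ for every unit vector $\phi\perp\psi$.
\end{lemma}

\noindent{\em Proof.}
Let $D(u)=e^{\imath(u_1q_1+u_2p_1)}$ and $g(u)=|\langle\psi,D(u)\psi\rangle|$. The function $g$ is even, continuous and vanishes at infinity. It is $C^2$ near $0$, because $\psi$ has finite second moments.

Since $U=U_t^0$ acts by an affine symplectic transformation,
\begin{align*}
U^*D(u)U&=D(Mu)\otimes D'(u),\\
UD(v)U^*&=D(\widehat Mv)\otimes D''(v).
\end{align*}
Here $D'$ and $D''$ are unitary, and $M=M_t$ is a real $2\times2$ matrix, continuous in $t$, with $M_0=I$. Comparing commutation phases shows that $\widehat M$ is the symplectic adjoint of $M$. Thus $\widehat MM=(\det M)I$.

By assumption, $U(\psi\otimes\chi)$ is within $\epsilon_0$ of a vector $\psi\otimes\chi'$. We evaluate the modulus of
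\[
\langle D(v)\psi\otimes\chi,\ U^*D(u)U(\psi\otimes\chi)\rangle
\]
with each of the two formulas above. This gives
\begin{equation}\label{fe0}
\zeta(u)g(Mu-v)=\zeta'(v)g(u-\widehat Mv)+O(\epsilon_0),
\end{equation}
where $\zeta(u)=|\langle\chi,D'(u)\chi\rangle|$, $\zeta'(v)=|\langle\chi',D''(v)\chi'\rangle|$ and the implied constant is absolute. Setting $v=0$ or $u=0$ gives
\begin{align*}
\zeta(u)g(Mu)&=g(u)+O(\epsilon_0),\\
\zeta'(v)g(\widehat Mv)&=g(v)+O(\epsilon_0).
\end{align*}
For small $\epsilon_0$, the first relation gives $g(Mu)\geq\frac12$ on a fixed ball. Hence $\|M\|$ is bounded in terms of $\psi$. Eliminating $\zeta$ and $\zeta'$ from (\ref{fe0}), we obtain
\begin{align}
&g(u)g(Mu-v)g(\widehat Mv)\nonumber\\
&\quad=g(v)g(u-\widehat Mv)g(Mu)+O(\epsilon_0).\label{fe}
\end{align}

Fix $\omega\in(0,1)$. We claim that $\det M_t\neq\omega$ on $[0,T]$ if $\epsilon_0$ is small enough. Otherwise, by compactness, some $M$ with $\det M=\omega$ satisfies (\ref{fe}) with no error term. Put $h=\log g$ near $0$. Taking logarithms and differentiating in both $u$ and $v$ gives, for the Hessian $h''$,
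\[
M^Th''(Mu-v)=h''(u-\widehat Mv)\widehat M .
\]
With $v=Mu$, this shows that $h''((1-\omega)u)$ is constant for small $u$. Thus $h$ is quadratic near $0$.

For each $u$, the function $\tau\mapsto g(\tau u)^2$ is the characteristic function of the difference of two independent measurements of $u_1q_1+u_2p_1$ in the state $\psi$. It agrees near $0$ with a normal characteristic function, and hence it agrees everywhere. By Cram\'er's theorem, independent summands of a normal variable are normal \cite{Lu}. So every quadrature of $\psi$ is normal and $\psi$ is Gaussian. This contradiction proves the claim. By continuity, $\det M_T>\omega$.

Let $\Lambda$ be the channel on mode $1$ defined by $U^0_T$ and $\chi$. It multiplies the characteristic function, evaluated at $M_Tu$, by a factor of modulus at most one. The Plancherel identity for Weyl operators \cite{Ho} gives $\|\Lambda(B)\|_2\leq\omega^{-1/2}\|B\|_2$ for the Hilbert--Schmidt norm. Put
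\[
\pi_\psi=\|PU^0_T(\psi\otimes\chi)\|^2,\quad\pi_\phi=\|PU^0_T(\phi\otimes\chi)\|^2,
\]
and take $B=\pi_\psi|\psi\rangle\langle\psi|+\pi_\phi|\phi\rangle\langle\phi|$. Then
\[
\pi_\psi^2+\pi_\phi^2=\langle\psi|\Lambda(B)|\psi\rangle\leq\omega^{-1/2}(\pi_\psi^2+\pi_\phi^2)^{1/2}.
\]
Hence $\pi_\phi^2\leq\omega^{-1}-(1-\epsilon_0^2)^2$. This is at most $\eta^4$ if we first choose $\omega$ close to $1$ and then choose $\epsilon_0$ small.
\hfill$\Box$

\noindent{\em Proof of Theorem \ref{T3}.}
(i) Write $a=a_1$, and let $\epsilon$ be the left side of (\ref{floor}). Since $\psi$ is not a coherent state, $(I-P)a\psi\neq0$. Hence there is a unit vector $\phi\perp\psi$ in the domain of $a^*$ with $\beta=|\langle\phi,a\psi\rangle|>0$. Let $\eta=\beta/(8\sqrt{\bar n})$, and take $\epsilon_0$ from Lemma \ref{L4}.

Let $\tau>0$ be a small constant, and put $T=\tau/\max\{E,\kappa\}$. The constant $\tau$ and all implied constants below depend only on $\psi$ and $\bar n$. We may assume $\epsilon\leq\tau$, since otherwise (\ref{floor}) holds with $c=\tau$.

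Start the system in $\rho$. For all $s$, we then have $\|(I-P)\Psi_s\|^2=\epsilon$ and $\|a\Psi_s\|^2\leq\bar n$. Let $A(t)$ be the field of the loss channel $\sqrt\kappa a$, and let $\Pi_s$ project onto the states with no photon in this channel before time $s$. Put $\Xi_s=\Pi_s\Psi_s$ and $U_{t,s}=U_tU_s^*$. The projection $\Pi_s$ commutes with $a$, $P$ and $U_{t,s}$.

By (\ref{out}), for $t\leq T$,
\[
A(t)\Psi_T=\sqrt\kappa\int_0^tU_{T,s}a\Psi_s\,ds .
\]
Thus removing a photon at time $s$ from $\Psi_T$ leaves the vector $\sqrt\kappa U_{T,s}a\Psi_s$. This has two consequences. First, the mean number of photons lost before time $s$ is at most $\kappa\bar ns$, so $\|\Psi_s-\Xi_s\|^2\leq\bar n\tau$. Second, we can decompose each photon number sector of $(I-P)\Psi_T$ according to the time of its earliest photon. Discarding the sector with no photon gives
\begin{equation}\label{jump}
\epsilon\geq\kappa\int_0^T\|(I-P)U_{T,s}a\Xi_s\|^2ds .
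\end{equation}

Fix $s$, and write $P\Xi_s=\alpha\,\psi\otimes\chi$ with $\alpha\geq0$ and $\|\chi\|=1$. We have $\|(I-P)\Xi_s\|\leq\sqrt\tau$. Hence
\[
\alpha=1-O(\sqrt\tau),\qquad\|\Psi_s-\psi\otimes\chi\|=O(\sqrt\tau).
\]
By Lemma \ref{L1}, $\|U_{t,s}-U^0_{t,s}\|\leq\tau$ for $s\leq t\leq T$. Since $U_{t,s}\Psi_s=\Psi_t$, it follows that
\[
\|(I-P)U^0_{t,s}(\psi\otimes\chi)\|=O(\sqrt\tau)
\]
on this interval. For small $\tau$, Lemma \ref{L4} applies. Therefore the unit vector $\Theta=U_{T,s}(\phi\otimes\chi)$ satisfies $\|P\Theta\|\leq\eta+\tau$.

We now estimate $\langle\Theta,U_{T,s}a\Xi_s\rangle$ in two ways. By unitarity, it equals
\[
\alpha\langle\phi,a\psi\rangle+\langle a^*\phi\otimes\chi,(I-P)\Xi_s\rangle,
\]
which has modulus at least $\beta-O(\sqrt\tau)$. On the other hand, splitting $\Theta$ by $P$ shows that its modulus is at most
\[
(\eta+\tau)\sqrt{\bar n}+\|(I-P)U_{T,s}a\Xi_s\| .
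\]
Thus $\|(I-P)U_{T,s}a\Xi_s\|\geq\beta/2$ for small $\tau$. Substituting into (\ref{jump}) gives
\[
\epsilon\geq\frac{\kappa T\beta^2}4=\frac{\tau\beta^2}4\min\{1,\kappa/E\}.
\]

(ii) Let $\mathcal H$ be the span of the Fock states with at most $\bar n$ photons, and let $K$ be a unitary on $\mathcal H$ with $K|0\rangle=\psi$. Let $\mathsf S$ exchange the factors of $\mathcal H\otimes\mathcal H$. Take $H_1=0$, $L=(\sqrt\kappa a_1,\sqrt Ea_2)^T$ and
\[
H_2=E(K\otimes I)\mathsf S(K^*\otimes I),
\]
extended by zero outside $\mathcal H\otimes\mathcal H$. The states on this finite dimensional subspace are preserved by the evolution, so one of them, $\rho$, is invariant. On this subspace the generator is $E\mathcal L_0+\kappa\mathcal L_1$, where $\mathcal L_0$ and $\mathcal L_1$ do not depend on $E$ or $\kappa$.

After conjugation by $K$, the generator $\mathcal L_0$ consists of the Hamiltonian $\mathsf S$ and the coupling operator $a_2$. The total photon number commutes with $\mathsf S$ and decays at rate $\langle a_2^*a_2\rangle$. Hence an invariant state has mode $2$ in the vacuum. It then commutes with $\mathsf S$, so mode $1$ is also in the vacuum. Undoing the conjugation, $\mathcal L_0$ has the unique invariant state $\rho^0=P\otimes|0\rangle\langle0|$.

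In finite dimensions, the kernel of a Lindblad generator is spanned by its invariant states. So $\mathcal L_0$ is injective on traceless matrices. The identity $\mathcal L_0(\rho-\rho^0)=-(\kappa/E)\mathcal L_1\rho$ now gives $\|\rho-\rho^0\|_1\leq c'\kappa/E$.
\hfill$\Box$

\section{Illustrative Example} \label{sec:example}
We return to the Josephson junction in an electromagnetic cavity considered in \cite{P14}. Mode $1$ is the cavity, mode $2$ is the junction, and
\[
H_2=-\cos q_2,\qquad L=(4a_1,\ 4a_2)^T .
\]
Suppose that these two channels are intrinsic losses, so that $\kappa_1=\kappa_2=16$. We may add any admissible controller, and we may also replace the nominal Hamiltonian by any other quadratic one. Since $F_2^2=\langle\sin^2q_2\rangle\leq1$, we have $R\leq1/16$. Corollary \ref{C1} gives
\[
\overline{d(\rho_1)}\leq\tfrac1{16},\qquad\overline{d(\rho_2)}\leq\tfrac18 .
\]

The Wigner function at a point of the $(q,p)$ plane is the expectation of an operator with spectrum $\{\pm1/\pi\}$. By (\ref{cost}), the long time average of the cavity Wigner function is at least $-1/(8\pi)$ at every point. By comparison, a single photon or an odd cat state reaches $-1/\pi$.

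The single photon probability of a Gaussian state is at most $3\sqrt3/(4e)<0.478$; see \cite{FM}. Hence no admissible controller can raise the long time average of this probability in the cavity above $0.541$.

Finally, we show that the order of (\ref{d1}) cannot be improved. For a mode with loss rate $\kappa$ and $H_2=-E\cos q$, it gives $\overline{d(\rho_1)}\leq2E/\kappa$ for every admissible controller. The same order is reached with no controller at all.

\begin{proposition}\label{P1}
Consider one mode with $H=-E\cos q$ and $L=\sqrt\kappa a$, started in the vacuum. There is an absolute constant $c>0$ such that $\liminf_{t\to\infty}d(\rho(t))\geq cE/\kappa$ whenever $E/\kappa$ is sufficiently small.
\end{proposition}

\noindent{\em Proof.}
Put $\epsilon=E/\kappa$ and $\rho_{ij}=\langle i|\rho|j\rangle$. Equation (\ref{LE}) gives $\|a\Psi_t\|\leq\sqrt2\epsilon$. Hence $1-\rho_{00}\leq2\epsilon^2$, $|\rho_{51}|\leq2\epsilon^2$ and $\|\rho-|0\rangle\langle0|\|_1=O(\epsilon)$. The master equation gives
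\begin{align*}
\dot\rho_{40}&=-2\kappa\rho_{40}+\sqrt5\kappa\rho_{51}-\imath\langle4|[H,\rho]|0\rangle\\
&=-2\kappa\rho_{40}+\frac{\imath Ee^{-1/4}}{4\sqrt{24}}+O(\kappa\epsilon^2).
\end{align*}
So $|\rho_{40}|\geq c_1\epsilon$ for large $t$ and small $\epsilon$, with $c_1>0$ absolute.

A pure Gaussian state $g$ has Bargmann function $\langle0|g\rangle e^{\alpha\zeta+\beta\zeta^2/2}$. Let $\eta=1-|\langle0|g\rangle|^2$. If $\eta\leq\frac12$, the coefficients of $\zeta$ and $\zeta^2$ show that $\alpha$ and $\beta$ are $O(\sqrt\eta)$. Therefore
\[
\langle4|g\rangle=\langle0|g\rangle(\alpha^4+6\alpha^2\beta+3\beta^2)/\sqrt{24}=O(\eta).
\]
The same estimate is trivial if $\eta>\frac12$. By convexity, there is a constant $c_2$ such that $|\sigma_{40}|\leq c_2(1-\sigma_{00})$ for all $\sigma\in\mathcal G$. It follows that
\[
(2+c_2)d(\rho)\geq|\rho_{40}|-c_2(1-\rho_{00})\geq c_1\epsilon-2c_2\epsilon^2,
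\]
which proves the result.
\hfill$\Box$

Thus, for a weakly nonlinear junction, the largest time-averaged distance of the junction mode from $\mathcal G$ over all admissible controllers is of exact order $E/\kappa$. Feedback can improve on the damped junction of Proposition \ref{P1} by at most an absolute constant factor.

\end{document}
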